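# Early termination of nonlinear distributed MPC without incremental dissipativity: An exact Lyapunov envelope

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed optimization; Model predictive control; Early termination; Lyapunov envelope; Exact augmented Lagrangian

## Abstract

Distributed model predictive control (MPC) must often act before its subsystems agree on a prediction. The Lyapunov envelope theorem of Tang and Daoutidis (2021) permits this for incrementally dissipative, weakly coupled subsystems, using penalties that grow with the horizon and a plantwide simulation at every sample. We remove these requirements for disturbance-free plants with smooth dynamics, smooth costs with quadratic bounds, and a smooth terminal controller whose decrease condition holds around the terminal set. On any prescribed sublevel set of the centralized value function, we construct a differentiable envelope whose minimum over admissible predictions is exactly the centralized optimal value. After an admissible initialization, any number of admissible descent iterations per sample gives constraint satisfaction, exponential stability, and a closed-loop cost no larger than the envelope. For a given cost level and given bounds on the data, the weights and the decay rate are independent of the horizon and the plant dimension. The weights can grow exponentially with the cost level, and an example shows that certificates of this form cannot avoid such growth. For suitably tightened convex constraints, a projected gradient method supplies the iterations and approaches centralized stationarity up to the tightening margin.

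## 1. Introduction

Plantwide MPC is made tractable by dividing the plant into subsystems whose controllers, called agents, improve a common prediction by exchanging messages. The sampling period limits the number of exchanges. When an input is due, the agents' predictions usually do not yet form a trajectory of the plant, and the classical stability argument (Mayne et al., 2000) does not apply. The main responses to this difficulty are the following.

- *Keeping every iterate consistent with the dynamics* (Scokaert et al., 1999; Stewart et al., 2011; Feller and Ebenbauer, 2017). Any number of iterations is then allowed, but the iterates are evaluated with a model of the whole plant.
- *Iterating until a stopping test is passed*, possibly with tightened constraints (Giselsson and Rantzer, 2014; Köhler et al., 2019; Bestler and Graichen, 2019). The test then dictates the number of iterations.
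- *Analyzing the plant and the optimizer as coupled systems* (Zanelli et al., 2021; Stomberg et al., 2025; Pierer von Esch et al., 2026). These nonlinear results need a regular solution map, an initialization near the optimum, and sufficiently many iterations or sufficiently fast sampling.
- *Penalizing the disagreement* so that the penalized cost bounds the true cost. This is the Lyapunov envelope of Tang and Daoutidis (2021). It allows inconsistent iterates and any number of iterations, provided that the subsystems are incrementally dissipative and satisfy a small-gain condition.

In this paper we show that, for smooth problems, the last approach needs no incremental stability or weak coupling at all. The terminal conditions of centralized MPC suffice, in the form of Assumptions 1 and 2 below. Our main result, Theorem 1, also removes the plantwide simulation and the dependence of the weights on the horizon, and it strengthens asymptotic stability to exponential stability. It uses no constraint qualification, no second-order condition and no proximity to an optimum. Theorem 2 gives a distributed descent method for convex constraints, with quantitative guarantees of progress. The original algorithm, in contrast, can remain at its warm start forever (Proposition 1).

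Two ideas drive the analysis. First, prediction errors can expand only where the plant incurs stage cost. A penalty weight that is *discounted by the cost already incurred* therefore absorbs all expansion, and the total discount is bounded regardless of the horizon. Second, approximate costates account for the first-order effect of the errors, so that quadratic penalties suffice for the rest.

Several ingredients come from earlier work. Penalizing both primal and adjoint residuals is due to Di Pillo and Grippo (1979); see also Bertsekas (1982) and, for contractive state equations, Hamdi and Griewank (2010). Na (2021) used such a function in receding-horizon optimization. He proved that centralized Newton steps with a line search drive the Karush–Kuhn–Tucker (KKT) residuals of equality-constrained problems to zero. Köhler and Zeilinger (2022) penalize the initial-state mismatch by a given incremental Lyapunov function and solve the resulting problem exactly. Computable cost majorants appear in Gaevskaya et al. (2006). Prestabilization and tightening are standard in tube MPC (Chisci et al., 2001; Mayne et al., 2005), and bounding the time spent away from equilibrium by the cost is a turnpike argument (Grüne, 2013). To our knowledge, the discounted weight and the resulting guarantee for constrained nonlinear plants without incremental stability are new.

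Section 2 formulates the problem, and Section 3 reviews the original envelope. Section 4 develops the exact envelope and proves the theorems. Section 5 gives two analytical case studies, and Section 6 concludes.

**Notations.** We use Euclidean norms and the induced norms of linear and multilinear maps. The closed unit ball is $\mathbb B$. For $M\succ0$, $\|e\|_M^2=e^\top Me$, and $\|A\|_M$ is the induced matrix norm. The index $[k]$ is closed-loop time, a subscript $t$ is prediction time, and a superscript $j$ counts iterations.

## 2. Preliminaries and formulations

### 2.1. Centralized MPC

Let $x[k+1]=F(x[k],u[k])$ be the interconnection of $n$ subsystems. For a horizon $N\ge1$, the centralized problem is

$$
\begin{aligned}
V_N(x)=\min\ &\sum_{t=0}^{N-1}\ell(x_t,u_t)+\ell_{\rm f}(x_N)\\
\text{s.t. }&x_0=x,\quad x_{t+1}=F(x_t,u_t),\\
&(x_t,u_t)\in\mathbb X\times\mathbb U\ \ (t<N),\quad x_N\in\mathbb X_{\rm f},
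\end{aligned}\tag{1}
$$

with $V_N(x)=\infty$ if it is infeasible. Given a terminal controller $\kappa_{\rm f}$, write $u=\kappa_{\rm f}(x)+c$ and $z=(x,c)$, and put

$$
f(z)=F(x,\kappa_{\rm f}(x)+c),\qquad g(z)=\ell(x,\kappa_{\rm f}(x)+c),
$$

$$
\mathbb Z=\{z:\ x\in\mathbb X,\ \kappa_{\rm f}(x)+c\in\mathbb U\}.
$$

This change of variables does not restrict the inputs. We denote by $J(x,c)$ the cost in (1) generated from $x$ by a sequence $c=(c_0,\dots,c_{N-1})$.

**Assumption 1.** The maps $\kappa_{\rm f},f,g,\ell_{\rm f}$ are $C^3$ and vanish at the origin. There are constants $m>0$, $L\ge1$ and $\nu\ge0$ such that, everywhere:

1. $g(z)\ge m\|z\|^2$ and $\ell_{\rm f}(x)\ge m\|x\|^2$;
2. $L$ bounds the first derivative of $f$, the first three derivatives of $\kappa_{\rm f}$, and the second and third derivatives of $g$ and $\ell_{\rm f}$;
3. $\nu$ bounds the second and third derivatives of $f$.

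**Assumption 2.** The sets $\mathbb X,\mathbb U,\mathbb X_{\rm f}$ are closed and contain the ball $\eta\mathbb B$ for some $\eta>0$. For $x\in\mathbb X_{\rm f}$ we have $(x,0)\in\mathbb Z$ and $f(x,0)\in\mathbb X_{\rm f}$. Moreover,

$$
\omega(x):=\ell_{\rm f}(x)-g(x,0)-\ell_{\rm f}(f(x,0))\ge0\qquad\text{on }\mathbb X_{\rm f}+\eta\mathbb B .
$$

For compact constraint sets, it is enough to have smoothness and the lower bounds on a neighborhood of these sets. A cutoff then produces global bounds without changing (1). Assumption 2 is the usual terminal condition, imposed on a slightly larger set. If the usual condition holds on a compact $\mathbb X_{\rm f}$, multiplying $\ell_{\rm f}$ by any factor greater than one gives Assumption 2 for some $\eta$. The controller $\kappa_{\rm f}$ need not be stabilizing away from the terminal set.

### 2.2. Formulation of distributed MPC

Each agent stores its own components of a *plan*

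$$
\xi=(\hat x_0,\dots,\hat x_N;\ \hat u_0,\dots,\hat u_{N-1};\ \lambda_0,\dots,\lambda_N),
$$

where the $\lambda_t$ are approximate costates. Put $c_t=\hat u_t-\kappa_{\rm f}(\hat x_t)$ and $\hat z_t=(\hat x_t,c_t)$. At the measured state $x$, the predicted cost, the *defects* and the *adjoint residuals* are

$$
\begin{aligned}
\hat V&=\sum_{t<N}g(\hat z_t)+\ell_{\rm f}(\hat x_N),\\
d_0&=x-\hat x_0,\qquad d_{t+1}=f(\hat z_t)-\hat x_{t+1},\\
r_t&=\nabla_xg(\hat z_t)+f_x(\hat z_t)^\top\lambda_{t+1}-\lambda_t\quad(t<N),\qquad r_N=\nabla\ell_{\rm f}(\hat x_N)-\lambda_N .
\end{aligned}\tag{2}
$$

Disagreement about an interconnecting signal shows up as a defect. A plan is *consistent* if $d=0$ and $r=0$. Every pair $(x,c)$ determines exactly one consistent plan.

## 3. The primal Lyapunov envelope

In Tang and Daoutidis (2021), subsystem $i$ has interconnecting inputs $w_i$ and outputs $v_i$, with $w=Hv$. For equal control inputs, increments are required to satisfy

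$$
\|\Delta x_i^+\|_{M_i}^2-\|\Delta x_i\|_{M_i}^2\le\|\Delta w_i\|_{\Omega_{wi}}^2-\|\Delta v_i\|_{\Omega_{vi}}^2,\qquad \Omega_v-2H^\top\Omega_wH\succ0. \tag{3}
$$

Agent $i$ minimizes its cost plus $p_1\|s_i-\bar s_i\|+p_2\|s_i-\bar s_i\|^2$, where $s_i$ collects its predicted interconnecting signals. A coordinator then takes $\bar s$ to be the nearest vector that obeys the interconnections. Their Theorem 2 asserts asymptotic stability under early termination, with $p_1$ of order $\sqrt N$ and $p_2$ of order $N$. Each warm start must be *consolidated*, that is, recomputed by simulating the interconnected plant over the horizon.

Even when (3) holds, the nonsmooth penalty can prevent all progress.

**Proposition 1** (Stalling of the primal algorithm)**.** *There is a linear plant satisfying (3) with the following property. For all $N\ge1$ and $p_1,p_2>0$, there are arbitrarily small $x[0]\ne0$ from which the above algorithm, initialized with $\kappa_{\rm f}$, never changes its warm start. Its closed-loop cost is at least $1.17\,V_N(x[0])$ for any number of iterations.*

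**Proof.** Take $x_i^+=x_i/2+u_i+w_i/10$ and $v_i=u_i$ for $i=1,2$, with $w_1=v_2$ and $w_2=v_1$. Let $\ell_i=x_i^2+u_i^2$, $\ell_{{\rm f}i}=\frac43x_i^2$ and $\kappa_{\rm f}=0$, and let all constraint intervals be $[-1,1]$. Then (3) holds with $M_i=\Omega_{vi}=1$ and $\Omega_{wi}=1/50$.

The cost of agent $i$ is a convex quadratic function of $s_i$. At $s_i=0$, its derivatives with respect to $v_{i,t}$ and $w_{i,t}$ are $\frac83\,2^{-t-1}x_i$ and one tenth of this. The gradient thus has norm at most $2|x_i|$. If $|x_i|<p_1/2$ and $\bar s=0$, the unique minimizer is $s_i=0$, and the coordinator again returns $\bar s=0$. Hence $u[k]=0$ for all $k$, at a total cost of $\frac43\|x[0]\|^2$. When $x_1[0]=x_2[0]$, the input $-x[0]/4$ followed by zeros costs $1.13\|x[0]\|^2$. □

## 4. Exact Lyapunov envelope

Assumptions 1 and 2 hold throughout this section, and an arbitrary cost level $a>0$ is fixed.

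### 4.1. Analysis of error propagation

Define

$$
M=\frac{\nabla^2\ell_{\rm f}(0)}{2m},\qquad \mu=\sqrt{\frac L{2m}},\qquad \delta=\frac m{2L},\qquad \chi=\frac{2\mu^2\nu^2}{\delta m}.
$$

Then $I\preceq M\preceq\mu^2I$ and $\delta\le\delta\mu^2=1/4$. The following lemma takes the place of hypothesis (3).

**Lemma 1** (Expansion is bounded by the stage cost)**.** *If $\mu\nu\|z'-z\|\le\delta/2$, then*

$$
\|f_x(z')\|_M\le(1-\delta)\exp(\chi g(z)/2). \tag{4}
$$

*Consequently, if $z=(x,c)$, $\mu\nu\|e\|\le\delta/2$ and $e^+=f(x,c)-f(x-e,c)+b$ for some vector $b$, then*

$$
\exp(-\chi g(z))\,\delta\|e^+\|_M^2\le(\delta-\delta^2)\|e\|_M^2+\|b\|_M^2. \tag{5}
$$

**Proof.** Let $A=f_x(0)$. The functions $g$, $\ell_{\rm f}$ and $\omega$ have local minima at the origin, so their gradients vanish there and $\nabla^2\omega(0)\succeq0$. Since $\nabla^2_{xx}g(0)\succeq2mI$, we obtain

$$
A^\top MA\preceq M-I\preceq(1-4\delta)M .
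$$

Thus $\|A\|_M\le1-2\delta$. By Young's inequality,

$$
\|f_x(z')\|_M\le1-\tfrac32\delta+\mu\nu\|z\|\le1-\delta+\frac{\mu^2\nu^2}{2\delta}\|z\|^2\le1-\delta+\frac\chi4g(z).
$$

This gives (4), because $1-\delta\ge1/2$. Integrating along the segment from $(x-e,c)$ to $z$ yields

$$
\exp(-\chi g(z)/2)\|e^+\|_M\le(1-\delta)\|e\|_M+\|b\|_M .
$$

By convexity, the square of the right-hand side is at most $(1-\delta)\|e\|_M^2+\|b\|_M^2/\delta$. This proves (5). □

The next lemma controls the adjoint residual created when a stage is appended to a plan.

**Lemma 2** (Terminal slack)**.** *There is $q\in(0,1]$, depending only on $m,L,\nu,\eta,a$, such that $2q\|\nabla\omega(x)\|^2\le\omega(x)$ whenever $x\in\mathbb X_{\rm f}$ and $\ell_{\rm f}(x)\le3a$.*

**Proof.** Such points satisfy $\|x\|\le\rho:=\sqrt{3a/m}$. On $(\rho+\eta)\mathbb B$, the chain rule gives

$$
\|\nabla^2\omega\|\le L_\omega:=2L+L^3+\nu L^2(\rho+\eta).
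$$

In particular, $\|\nabla\omega(x)\|\le L_\omega\rho$. Take $q=\min\{1,\eta/\rho\}/(4L_\omega)$. The point $x-4q\nabla\omega(x)$ is within distance $\eta$ of $x$, so

$$
0\le\omega(x-4q\nabla\omega(x))\le\omega(x)-(4q-8L_\omega q^2)\|\nabla\omega(x)\|^2\le\omega(x)-2q\|\nabla\omega(x)\|^2. \qquad\square
$$

### 4.2. Construction of the envelope

Choose a margin $\bar\sigma\in(0,\eta]$ with $\mu\nu\bar\sigma\le\delta/2$. It may be arbitrarily small. Set

$$
\Gamma=\frac\mu\delta\exp(3\chi a/2),\qquad K=\Gamma^2\Big(\frac{L^2}m+\frac1q\Big),\qquad h=L+\nu\sqrt{2Ka},
$$

$$
p_*=\frac1\delta\max\Big\{K+\Gamma^2h,\ \frac{2a}{\bar\sigma^2}\Big\},\qquad \bar p=p_*\exp(4\chi a).
$$

We call a constant *uniform* if it depends only on $m,L,\nu,\eta,a,\bar\sigma$. All of the above constants are uniform, and

$$
p_*\delta\ge K,\qquad p_*\delta\ge\Gamma^2(1/q+h),\qquad p_*\delta^2\ge1/q+h. \tag{6}
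$$

For $\sigma\ge0$, let $\mathbb Z(\sigma)$ be the set of $(x,c)$ such that $(x+e,c)\in\mathbb Z$ whenever $\|e\|\le\sigma$. Let $\mathbb X_{\rm f}(\sigma)$ be the set of $x$ whose orbit $y_0=x$, $y_{t+1}=f(y_t,0)$ satisfies $y_t+\sigma\mathbb B\subseteq\mathbb X_{\rm f}$ for all $t\ge0$. Both sets grow as $\sigma$ decreases, and at $\sigma=0$ they equal $\mathbb Z$ and $\mathbb X_{\rm f}$.

**Definition 1** (Envelope and admissible plans)**.** For a weight $p\ge p_*$, the *envelope* is

$$
E=E_p(x,\xi)=\hat V+\lambda^\top d+pD+qR, \tag{7}
$$

where

$$
D=\delta\|d_0\|_M^2+\sum_{t=1}^N\|d_t\|_M^2,\qquad R=\sum_{t<N}\|r_t\|^2+2\|r_N\|^2 .
$$

The *radius* of the plan is $\sigma=\sqrt{pD/(\delta p_*)}$. The plan is *admissible* at $(x,p)$ if

- (A1) $\hat V\le3a$, $E\le a$ and $p\ge p_*\exp(4\chi E)$;
- (A2) $\hat z_t\in\mathbb Z(\sigma)$ for $t<N$, and $\hat x_N\in\mathbb X_{\rm f}(\sigma)$.

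Section 4.5 gives iterations that preserve admissibility without testing it.

**Lemma 3** (Lower bounds)**.** *Let $p\ge p_*$ and $\hat V\le3a$, and let $G=\partial d/\partial\hat x$ at fixed $c$. Then*

$$
\|G^{-1}\|\le\Gamma,\qquad \|\lambda\|^2\le K(\hat V+qR),\qquad \hat V+pD+qR\le2E,\qquad g(x,c_0)\le4E. \tag{8}
$$

*If also $E\le a$, then $\|d\|\le\sigma\le\bar\sigma$, and the Hessian of $g+\lambda_t^\top f$ has norm at most $h$ for every $t$.*

**Proof.** The matrix $G$ has diagonal blocks $-I$ and subdiagonal blocks $f_x(\hat z_t)$. Up to sign, each block on the $i$th subdiagonal of $G^{-1}$ is a product of $i$ consecutive Jacobians. By (4), its norm is at most $\mu(1-\delta)^i\exp(\chi\hat V/2)$. Summing over $i\ge0$ gives $\|G^{-1}\|\le\Gamma$.

At fixed $c$ we have $r=\nabla_{\hat x}\hat V+G^\top\lambda$ and $\|\nabla_{\hat x}\hat V\|^2\le L^2\hat V/m$. Hence $\|\lambda\|\le\Gamma(L\sqrt{\hat V/m}+\sqrt R)$, and the Cauchy–Schwarz inequality gives the second bound. Since $\|d\|^2\le D/\delta$,

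$$
|\lambda^\top d|\le\tfrac12(\hat V+qR)+\frac K{2\delta}D\le\tfrac12(\hat V+qR+pD),
$$

which gives the third.

A nonnegative function with an $L$-Lipschitz gradient satisfies $\|\nabla g\|^2\le2Lg$. Taylor's formula and Young's inequality therefore give

$$
g(x,c_0)\le2g(\hat z_0)+L\|d_0\|^2\le2(\hat V+pD)\le4E .
$$

Finally, if $E\le a$, then $\|d\|^2\le D/\delta\le\sigma^2\le2a/(\delta p_*)\le\bar\sigma^2$ and $\|\lambda\|^2\le2Ka$. □

### 4.3. Analysis of the shifted plan

The *shifted plan* $\xi^+$ is obtained by appending

$$
c_N=0,\qquad \hat x_{N+1}=f(\hat x_N,0),\qquad \lambda_{N+1}=\nabla\ell_{\rm f}(\hat x_{N+1})
$$

and deleting stage $0$. The remaining defects are left uncorrected.

**Lemma 4** (Descent without consolidation)**.** *Let $\xi$ be admissible at $(x,p)$. Put $z=(x,c_0)$, $x^+=f(z)$ and $p^+=p\exp(-\chi g(z))$. Then $z\in\mathbb Z$, the plan $\xi^+$ is admissible at $(x^+,p^+)$, and*

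$$
p^+D^+\le pD-p\delta^2\|d_0\|^2,\qquad E^+\le E-g(z). \tag{9}
$$

**Proof.** Since $\|d_0\|\le\sigma$, condition (A2) gives $z\in\mathbb Z$. We estimate the terms of (7) in turn.

*Defects.* We have $d_0^+=f(z)-f(\hat z_0)+d_1$, $d_t^+=d_{t+1}$ for $1\le t<N$, and $d_N^+=0$. Inequality (5) with $e=d_0$ and $b=d_1$ gives the first part of (9).

*Adjoint residuals.* We have $r_t^+=r_{t+1}$ for $t<N-1$, $r_{N-1}^+=r_N-\nabla\omega(\hat x_N)$, and $r_N^+=0$. By Lemma 2,

$$
qR^+\le qR-q\|r_0\|^2+2q\|\nabla\omega(\hat x_N)\|^2\le qR-q\|r_0\|^2+\omega(\hat x_N).
$$

*Lagrangian.* Write $\mathcal L=\hat V+\lambda^\top d$. Since $\hat V^+=\hat V-g(\hat z_0)-\omega(\hat x_N)$,

$$
\begin{aligned}
\mathcal L^+-\mathcal L+g(z)+\omega(\hat x_N)&=g(z)-g(\hat z_0)+\lambda_1^\top\big(f(z)-f(\hat z_0)\big)-\lambda_0^\top d_0\\
&\le r_0^\top d_0+\tfrac h2\|d_0\|^2 .
\end{aligned}
$$

Adding the three estimates and using (6), we find

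$$
E^+-E+g(z)\le r_0^\top d_0-q\|r_0\|^2-\big(p\delta^2-\tfrac h2\big)\|d_0\|^2\le0 .
$$

*Admissibility.* We have $\hat V^+\le\hat V$ and $E^+\le E$. Moreover, $p^+\ge p_*\exp(\chi(4E-g(z)))$. The quantity $4E-g(z)$ is nonnegative by (8), and it is at least $4E^+$ by (9). Thus $p^+\ge p_*$ and (A1) holds. Finally, $\sigma^+\le\sigma$, and $\hat x_N\in\mathbb X_{\rm f}(\sigma)$ implies both $(\hat x_N,0)\in\mathbb Z(\sigma)$ and $\hat x_{N+1}\in\mathbb X_{\rm f}(\sigma)$. This gives (A2). □

**Lemma 5** (Feasibility and cost of the consolidated solution)**.** *If $\xi$ is admissible at $(x,p)$, then its sequence $c$ is feasible for (1), and*

$$
J(x,c)+\tfrac12(pD+qR)\le E. \tag{10}
$$

**Proof.** Let $x_t$ be the true trajectory generated by $c$, and put $z_t=(x_t,c_t)$ and $e_t=x_t-\hat x_t$. Apply Lemma 4 successively $N+1$ times. After $t\le N$ shifts, the initial defect is $e_t$, and the radius has not increased. Hence

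$$
\|e_t\|\le\sigma,\qquad p_*\delta^2\sum_{t=0}^N\|e_t\|^2\le pD .
$$

The first bound and (A2) give feasibility.

Substituting $d_0=e_0$ and $d_{t+1}=e_{t+1}-f(z_t)+f(\hat z_t)$ into $\mathcal L$ gives

$$
\begin{aligned}
J-\mathcal L={}&\sum_{t<N}\Big[g(z_t)-g(\hat z_t)+\lambda_{t+1}^\top\big(f(z_t)-f(\hat z_t)\big)-\lambda_t^\top e_t\Big]\\
&+\ell_{\rm f}(x_N)-\ell_{\rm f}(\hat x_N)-\lambda_N^\top e_N\\
\le{}&\sum_{t=0}^N\Big(r_t^\top e_t+\tfrac h2\|e_t\|^2\Big)\le\tfrac q2R+\tfrac12\Big(\tfrac1q+h\Big)\sum_{t=0}^N\|e_t\|^2 .
\end{aligned}
$$

By (6), the last expression is at most $\frac12(qR+pD)$. Since $E=\mathcal L+pD+qR$, this proves (10). □

### 4.4. The exact Lyapunov envelope algorithm

**Algorithm 1.** Start with $p=\bar p$ and a plan admissible at $(x[0],\bar p)$. At each time $k$:

1. Replace the plan, any finite number of times (possibly zero), by an admissible plan whose envelope is no larger.
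2. If $p\delta\|x[k]\|_M^2<E$, replace the plan by $\xi=0$.
3. Denote the current envelope by $E[k]$, and apply $u[k]=\hat u_0+\kappa_{\rm f}(x[k])-\kappa_{\rm f}(\hat x_0)$.
4. Shift the plan, and multiply $p$ by $\exp(-\chi\ell(x[k],u[k]))$.

We can now state the main result.

**Theorem 1** (Exactness and closed-loop guarantees)**.** *Suppose that Assumptions 1 and 2 hold, and let $a>0$ and $N\ge1$.*

1. *(Exactness.) An admissible plan exists at $(x,\bar p)$ if and only if $V_N(x)\le a$. Every feasible input sequence of cost at most $a$ provides one. Whenever admissible plans exist at $(x,p)$, the minimum of $E$ over them is $V_N(x)$, and the minimizers are exactly the consistent plans of the optimal solutions of (1).*
2. *(Feasibility and performance.) Whatever is done in Step 1, Algorithm 1 is well defined for all $k$, satisfies $x[k]\in\mathbb X$ and $u[k]\in\mathbb U$, and gives*

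$$
E[k+1]\le E[k]-\ell(x[k],u[k]),\qquad \sum_{i\ge k}\ell(x[i],u[i])\le E[k].
$$

3. *(Exponential stability.) With the uniform constant $\gamma=\bar p/(4m)>1$,*

$$
E[k]\le(1-1/\gamma)^kE[0],\qquad \|x[k]\|^2\le\gamma(1-1/\gamma)^k\|x[0]\|^2 .
$$

**Proof.** The consistent plan of a feasible sequence has $\sigma=0$ and $E=\hat V=J$. It is therefore admissible whenever $J\le a$ and $p\ge p_*\exp(4\chi J)$. Conversely, Lemma 5 gives $V_N(x)\le E$ for every admissible plan. A feasible problem (1) has a solution, because its constraints are closed and its cost is coercive. Hence, if any plan is admissible, so is the consistent plan of each optimal solution. By (10), $E=V_N(x)$ forces $D=R=0$ and $J=V_N(x)$. This proves statement 1.

The zero plan has $\hat V=R=0$ and $E=p\delta\|x\|_M^2$. If Step 2 selects it, (A1) is inherited from the plan that it replaces. Lemma 3 then gives $\sigma\le\eta$, which implies (A2). Statement 2 now follows by induction from Lemma 4, together with $E\ge0$.

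After Step 2 we have $E[k]\le\bar p\delta\mu^2\|x[k]\|^2=\gamma m\|x[k]\|^2$. Statement 2 gives

$$
m\|x[k]\|^2\le E[k]-E[k+1]\le E[k].
$$

Thus $E[k+1]\le(1-1/\gamma)E[k]$, and statement 3 follows. □

### 4.5. Distributed iterations and their convergence

We now give an implementation of Step 1.

**Assumption 3.** The sets $\mathbb X,\mathbb U,\mathbb X_{\rm f}$ are products of convex subsystem sets. For some $\vartheta\in(0,1)$, every $x\in\vartheta\mathbb X_{\rm f}$ satisfies $\kappa_{\rm f}(x)\in\vartheta\mathbb U$ and $f(x,0)\in\vartheta\mathbb X_{\rm f}$. The margin is chosen so that $\bar\sigma\le(1-\vartheta)\eta/L$.

The two inclusions hold for every $\vartheta$ if $F$ and $\kappa_{\rm f}$ are linear. They hold for all $\vartheta$ close to one if $\mathbb X_{\rm f}$ is compact and is mapped by $\kappa_{\rm f}$ and $f(\cdot,0)$ into the interiors of $\mathbb U$ and $\mathbb X_{\rm f}$.

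Let $V_N^\vartheta$ be the value of (1) with all three sets scaled by $\vartheta$. Let $\mathbb P$ be the convex set of plans whose primal part $\zeta=(\hat x,\hat u)$ lies in these scaled sets, with no dynamic constraints imposed. It contains the zero plan and is invariant under the shift. At fixed $(x,p)$, the agents iterate

$$
\xi^{j+1}=\operatorname{proj}_{\mathbb P}\big(\xi^j-\beta^{-1}\nabla_\xi E(\xi^j)\big). \tag{11}
$$

The projection splits over subsystems and stages. We measure progress by the KKT residual of the scaled centralized problem,

$$
\mathcal K(\xi)=\|d\|+\inf_y\operatorname{dist}\Big(0,\ \nabla_\zeta\hat V+(\partial d/\partial\zeta)^\top y+\mathcal N(\zeta)\Big),
$$

where $\mathcal N$ is the normal cone of the scaled constraint sets.

**Theorem 2** (Progress of the iterations)**.** *Suppose that Assumptions 1–3 hold. There are uniform constants $\beta>\alpha>0$ and $a_0\in(0,a]$ such that the following statements hold whenever $p\le\bar p$, $\xi^0\in\mathbb P$ is admissible at $(x,p)$, and $T\ge1$.*

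1. *Every iterate of (11) is admissible, and $E(\xi^j)$ is nonincreasing.*
2. *Put $\varepsilon=\sqrt{8\beta a/T}$ and $C=1+(1+L)h\Gamma$; the latter is independent of $\bar\sigma$. One of $\xi^1,\dots,\xi^T$ satisfies $\mathcal K\le C(\varepsilon+\bar\sigma)$. This iterate satisfies $\mathcal K\le3C\varepsilon$ if no constraint is active there, or if $\kappa_{\rm f}=0$ and only input constraints are active.*
3. *If $E(\xi^0)\le a_0$, then*

$$
E(\xi^T)\le V_N^\vartheta(x)+(1-\alpha/\beta)^TE(\xi^0). \tag{12}
$$

*If $F$ and $\kappa_{\rm f}$ are linear and the costs are quadratic, one can take $a_0=a$.*

**Proof.** *Uniform bounds.* Let $\alpha=\frac14\min\{m/(1+L)^2,1/K\}$ and $C_0=1/\alpha+4/m$. When $\hat V\le3a$, the bounds (8) give

$$
E\ge\tfrac14\big(\hat V+\|\lambda\|^2/K\big)\ge\alpha\|\xi\|^2,\qquad \|(x,\xi)\|^2\le C_0E. \tag{13}
$$

Put $\varrho=\sqrt{C_0a}$ and consider the ball $\|(x,\xi)\|\le2\varrho$. Each block of $d$ or $r$ depends on at most two consecutive stages, counting $x$ as a stage. Its first and second derivatives are uniformly bounded on this ball. For a direction $b$ with stage components $b_t$, we have $\sum_t\|b_t\|^i\le\|b\|^i$ for $i\ge2$. It follows that the stacked maps $d$ and $r$ have uniformly bounded first and second derivatives, and that $\hat V$ has uniformly bounded second and third derivatives.

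Now $E-\hat V$ is a uniformly bounded quadratic form in $(\lambda,d,r)$, and these maps vanish at the origin. The product rule gives $\nabla E(0,0)=0$ and uniform constants $\beta>\alpha$ and $\beta'$ such that, on the ball,

$$
\|\nabla^2E\|\le\beta,\qquad \|\nabla^2E(x,\xi)-\nabla^2E(0,0)\|\le\beta'\|(x,\xi)\|. \tag{14}
$$

Here derivatives are taken jointly in $(x,\xi)$.

*Statement 1.* Let $\xi^j$ be admissible and put $\Delta=\xi^{j+1}-\xi^j$. The projection gives $\|\Delta\|\le\|\nabla_\xi E\|/\beta\le\varrho$ and $\nabla_\xi E^\top\Delta\le-\beta\|\Delta\|^2$. The segment stays in the ball, so

$$
E(\xi^j+\tau\Delta)\le E(\xi^j)-\beta(\tau-\tau^2/2)\|\Delta\|^2,\qquad 0\le\tau\le1. \tag{15}
$$

By (8), $\hat V$ takes no value in $(2a,3a]$ on this segment. By continuity it remains at most $2a$. Thus (A1) holds at $\xi^{j+1}$, and $\sigma\le\bar\sigma$.

Convexity gives $\vartheta\mathbb S+(1-\vartheta)\eta\mathbb B\subseteq\mathbb S$ for $\mathbb S=\mathbb X,\mathbb U,\mathbb X_{\rm f}$. Since $\kappa_{\rm f}$ is $L$-Lipschitz and $\vartheta\mathbb X_{\rm f}$ is invariant, (A2) follows.

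*Statement 2.* Summing (15) at $\tau=1$ shows that one of the first $T$ steps has $\|\Delta\|^2\le2a/(\beta T)$. The vector $b=-\nabla_\xi E(\xi^j)-\beta\Delta$ is normal to $\mathbb P$ at $\xi^{j+1}$, and

$$
\|\nabla_\xi E(\xi^{j+1})+b\|\le2\beta\|\Delta\|\le\varepsilon .
$$

We evaluate everything at $\xi^{j+1}$. Write $D=d^\top W_dd$ and $R=r^\top W_rr$, where $W_d\succeq\delta I$ and $W_r\succeq I$, and put $\pi=2qW_rr$. Then

$$
\nabla_\lambda E=d+G\pi,\qquad \nabla_\zeta E=\nabla_\zeta\hat V+(\partial d/\partial\zeta)^\top(\lambda+2pW_dd)+(\partial r/\partial\zeta)^\top\pi .
$$

The costates are unconstrained, so $\|\pi\|\le\Gamma(\varepsilon+\|d\|)$. Also $\|\partial r/\partial\zeta\|\le(1+L)h$. Choosing $y=\lambda+2pW_dd$ gives $\mathcal K\le C(\varepsilon+\|d\|)$, and $\|d\|\le\bar\sigma$ proves the first claim.

In either of the two special cases, the gradient of $E$ with respect to $\hat x$ at fixed $c$ has norm at most $(1+L)\varepsilon$. This gradient equals $r+2pG^\top W_dd+(\partial r/\partial\hat x)^\top\pi$, with $\|\partial r/\partial\hat x\|\le h$. Using $\|r\|\le\|\pi\|/(2q)$ and (6), we get

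$$
2p\delta\|d\|\le\Gamma(1+L)\varepsilon+\Gamma^2\Big(\frac1{2q}+h\Big)(\varepsilon+\|d\|)\le p\delta\,(2\varepsilon+\|d\|).
$$

Hence $\|d\|\le2\varepsilon$ and $\mathcal K\le3C\varepsilon$.

*Statement 3.* Applying (13) at $x=0$ gives $\nabla^2_{\xi\xi}E(0,0)\succeq2\alpha I$. Choose $a_0\in(0,a]$ with $\beta'\sqrt{C_0a_0}\le\alpha$. By (14), $E$ is $\alpha$-strongly convex in $\xi$ on the ball $\|(x,\xi)\|^2\le C_0a_0$, which contains all the iterates. In the linear-quadratic case the Hessian is constant, so we may take $\beta'=0$ and $a_0=a$.

If $V_N^\vartheta(x)\ge E(\xi^0)$, then (12) follows from statement 1. Otherwise, let $\xi^*\in\mathbb P$ be the consistent plan of a solution of the scaled problem. It has $E(\xi^*)=V_N^\vartheta(x)$ and lies in the same ball. The step (11) minimizes the quadratic upper model of $E$ over $\mathbb P$. For every $\xi\in\mathbb P$ in this ball, strong convexity therefore gives

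$$
E(\xi^{j+1})\le E(\xi)+\tfrac12(\beta-\alpha)\|\xi-\xi^j\|^2 .
$$

Take $\xi=\xi^j+(\alpha/\beta)(\xi^*-\xi^j)$ and use strong convexity along this segment. The squared-distance terms cancel, leaving

$$
E(\xi^{j+1})-E(\xi^*)\le(1-\alpha/\beta)\big(E(\xi^j)-E(\xi^*)\big).
$$

Iterating proves (12). □

### 4.6. Remarks on the algorithm

**Remark 1** (Closed-loop performance)**.** Suppose that Algorithm 1 starts in $\mathbb P$ and uses (11). By Theorem 1, the envelope falls below $a_0$ within a uniform number of samples. From then on, the right-hand side of (12) bounds the entire remaining closed-loop cost. In the linear-quadratic case this holds from the first sample. For the plant of Proposition 1, with the same initial inputs and $x_1[0]=x_2[0]\in[-\vartheta,\vartheta]$, the cost is at most $\big(1.13+\frac43(1-\alpha/\beta)^T\big)\|x[0]\|^2$.

**Remark 2** (Communication)**.** Suppose that each subsystem component of $F$ and $\kappa_{\rm f}$, and each summand of $\ell$ and $\ell_{\rm f}$, involves only one subsystem and its neighbors. Then $M$ is sparse and (7) is a sum of local terms. One iteration (11), or one shift, takes a fixed number of neighbor exchanges, independent of $N$ and $n$. The coordinator only forms the scalar sums in Steps 2 and 4, once per sample. Unlike in the primal algorithm, the agents also exchange costate information.

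**Remark 3** (Scope and size of the weights)**.** Our hypotheses omit (3) and, in Theorem 1, separability. They add smoothness of $F$ and $\kappa_{\rm f}$, positive definiteness of the cost in the input, and the neighborhood in Assumption 2. The level $a$ is a plantwide cost, so it grows with $n$ when all subsystems start away from equilibrium. For fixed $\bar\sigma$, the weight satisfies $\bar p\le\exp(O(1+a))$. If $\|f_x\|_M\le1-\delta$ everywhere, as happens whenever $f$ is linear, then (4) and all subsequent proofs hold with $\chi=0$. The weight is then constant in time and of order $1+a$.

## 5. Case studies

### 5.1. An unstable ring with arbitrary coupling strength

For any real $\theta$, consider

$$
x_i^+=2x_i+\theta x_{i-1}+(1-x_i)u_i,\qquad |x_i|\le2,\quad |u_i|\le1,
$$

with indices modulo $n$ and $\ell=\|x\|^2+\|u\|^2$. At zero input and equal neighbor states, increments double. With $v_i=x_i$, the first inequality in (3) forces $M_i=\Omega_{vi}=0$, which contradicts the second. The original theorem therefore does not apply.

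Put $b=2+|\theta|$ and $\eta=1/(4b)$, and choose

$$
\kappa_{{\rm f},i}(x)=-2x_i-\theta x_{i-1},\qquad \ell_{\rm f}=2(1+b^2)\|x\|^2,\qquad \mathbb X_{\rm f}=[-\eta,\eta]^n .
$$

For $\|x\|_\infty\le2\eta$ we have $|\kappa_{{\rm f},i}(x)|\le b\|x\|_\infty\le1/2$ and $|f_i(x,0)|=|x_i\kappa_{{\rm f},i}(x)|\le|x_i|/2$. Hence $\omega(x)\ge\frac12(1+b^2)\|x\|^2$. Assumption 2 holds, and so do the inclusions of Assumption 3 for every $\vartheta$. Cutting off each product $x_iu_i$ outside a neighborhood of its constraint box gives Assumption 1, with constants independent of $n$. Theorems 1 and 2 thus apply for every $\theta$, $n$ and $N$.

### 5.2. Necessity of exponential weights

The exponential dependence of $\bar p$ on $a$ reflects a real obstruction, which affects both the primal envelope and (7).

**Proposition 2** (Lower bound on the weights)**.** *There is a scalar plant satisfying Assumptions 1 and 2, and a feasible state, with the following property. For every $N\ge2$, some plan at this state meets the state, input and terminal constraints with margin $1/4$ and satisfies*

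$$
\hat V+\lambda^\top d+qR+p_1\|d\|+p_2\|d\|^2\le a:=5N+4
$$

*for all $q\in[0,1]$ and $p_1,p_2\ge0$ with $p_1+p_2\le2^{N-2}$. Yet its first input makes convergence to the origin impossible.*

**Proof.** Take $F(x,u)=x^2+(1-x)u$ on $\mathbb X\times\mathbb U=[-2,2]^2$, smoothly cut off outside. Let $\kappa_{\rm f}=0$, $\ell=x^2+u^2$, $\ell_{\rm f}=2x^2$ and $\mathbb X_{\rm f}=[-\frac12,\frac12]$. Then $\omega=x^2-2x^4$ near $\mathbb X_{\rm f}$, and Assumption 2 holds with $\eta=1/5$. The state $x=-1$ is feasible, since $u=-1/2$ sends it to zero.

Consider the plan with $\hat u=0$, $\lambda=0$, $\hat x_0=-1$ and $\hat x_t=4^{-2^{t-N}}$ for $1\le t\le N$. It ends at $\hat x_N=1/4$, and its only nonzero defect is $d_1=1-\hat x_1\le2^{2-N}$. Moreover, $\hat V\le N+1$ and $R\le4N+2$, which proves the inequality. The first input sends the plant to $x=1$, and $F(1,u)=1$ for all $u\in\mathbb U$. □

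Thus a test of this form, with a fixed constraint margin of at most $1/4$, can certify plans at level $a$ for all horizons only if its weights grow exponentially in $a$.

## 6. Conclusions

For smooth plants with quadratically bounded costs and the terminal conditions of Assumption 2, distributed MPC can be stopped after any number of admissible descent iterations, without incremental dissipativity or weak coupling. A cost-discounted penalty compensates for expanding prediction errors, and approximate costates make the envelope differentiable and exact. Constraint satisfaction, exponential stability and a closed-loop cost bound follow, with constants independent of the horizon at each cost level.

The analysis assumes an exact model, full state measurement and an admissible initial plan. Its constants are conservative, and we have not tested them numerically. Persistent disturbances and online adaptation of the weights remain to be studied.
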